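\documentclass[10pt, reqno, a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{a4wide}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\mathrm{d}}
\numberwithin{equation}{section}

\begin{document}

\title[Quadratic variation of Hermite-driven integrals]{A short proof of the non-central limit theorem for the quadratic variation of Hermite-driven integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of \v Coupek and K\v r\'i\v z: the rescaled error of the quadratic variation of a Wiener integral with respect to a Hermite process converges in mean square to a Wiener integral with respect to a Rosenblatt process. The limit is subtracted before anything is estimated, and one elementary inequality then controls every Wiener chaos. The proof needs no approximation of the integrand, no passage to the limit in singular integrals, and no earlier limit theorem. It also gives a rate of convergence and, as a consequence, almost sure asymptotics for an estimator of the Hurst parameter.
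\end{abstract}

\keywords{Hermite process, Rosenblatt process, Quadratic variation, Non-central limit theorem}
\subjclass[2020]{60G22; 60F25; 62M09}

\maketitle

\section{Introduction}

This article concerns the quadratic variation of Wiener integrals with respect to Hermite processes (HPs). These self-similar processes with stationary increments are scaling limits of nonlinear functionals of Gaussian sequences with long memory; see \cite{DobMaj79, Taq79}. The HP $Z^{H,q}$ has a Hurst parameter $H\in(1/2,1)$ and lives in the Wiener chaos of order $q\in\N$. For $q=1$ it is a fractional Brownian motion, and for $q=2$ it is a Rosenblatt process.

The fluctuations of the quadratic variation of $Z^{H,q}$ itself were found by Tudor and Viens \cite{TudVie09} for $q=2$ and by Chronopoulou, Tudor, and Viens \cite{ChrTudVie11} for general $q$. Unless $q=1$ and $H\leq 3/4$, the limit is a Rosenblatt random variable. Gaussian limits can be recovered by keeping only selected increments; see \cite{AyaLooTud26, AyaTud24}. For stochastic differential equations (SDEs) with Rosenblatt noise of constant intensity, we refer to \cite{CouKriMas25}.

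\v Coupek and K\v r\'i\v z \cite{CouKri25} extended the result of \cite{ChrTudVie11} to the integral $X=\int_0^\bullet f_s\,\d Z^{H,q}_s$ of a piecewise H\"older function. With $\delta=T/n$ and $\beta=2(1-H)/q<1/2$, their main theorem \cite[Theorem 3.2]{CouKri25} states that
\begin{equation}
\label{eq:intro}
\delta^{-\beta}\left(\delta^{1-2H}\sum_{i=0}^{n-1}(X_{(i+1)\delta}-X_{i\delta})^2-\int_0^Tf_s^2\,\d s\right)\quad\xrightarrow[n\to\infty]{L^2(\Omega)}\quad d\int_0^Tf_s^2\,\d Z_s^{1-\beta,2}
\end{equation}
with an explicit constant $d$. Their analysis of estimators of $H$, $|f|$, and $q$ rests on this convergence.

The proof in \cite{CouKri25} has four parts. The integrand is replaced by a step function. The statistic is expanded into Wiener chaoses. The kernel of the second chaos is split into a singular Riemann sum and a remainder, whose limits are found separately. Finally, the higher chaoses are shown to be negligible. For the remainder and for the higher chaoses, the reader is sent to the proofs of \cite[Theorem 3.2 and Proposition 3.1]{ChrTudVie11}. The second chaos also receives a separate limit argument in the work of Tran \cite{Tra16} on Hermite random fields and in the recent work of Assaad \cite{Ass26}, who obtains a Rosenblatt limit with a polynomial rate for the unweighted quadratic variation of filtered generalized HPs of index at most $1/2$.

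We prove \eqref{eq:intro} under the same assumptions and keep only one of the four parts, the chaos expansion. Each chaos component of a squared increment is described by a measure on the unit square that does not depend on $n$, on the increment, or on $f$. The two integrals in \eqref{eq:intro} are described in the same way by multiples of the uniform measure on the diagonal. Subtracting them cancels the total mass in the chaoses of order zero and two, and this is what determines $d$. One estimate, whose proof is a telescoping sum, then handles the bias, the second chaos, and the higher chaoses alike. The only probabilistic tools are the isometry and the product formula for multiple integrals.

The closest precursor of this argument is \cite[Proposition 3.1]{BreNou08}. There, Breton and Nourdin treat unweighted Hermite variations of fractional Brownian motion, which include the case $q=1$, $f\equiv1$. They write the squared distance to the limit as a sum over pairs of partition intervals and check, by expanding three integrals, that the leading terms cancel and the rest is summable. The chaos expansion and the fourfold integrals for the inner products of its kernels are as in \cite{ChrTudVie11, TudVie09}, and the extra decay produced by a measure of zero mass is a classical device of potential theory. Our contribution is to cast the whole error, for every $q$ and with the weight left in place, in a form to which this device applies.

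\subsection*{Organization of the article}
Section \ref{sec:prelim} recalls HPs and their Wiener integrals. In section \ref{sec:qv}, we prove \eqref{eq:intro} with a rate (Theorem \ref{thm:main}). The same estimate then gives the law of large numbers \cite[Theorem 3.1]{CouKri25} without ergodic theory (Theorem \ref{thm:lln}). Section \ref{sec:sde} records the consequences for SDEs and for the estimator of $H$. A classical Beta integral is evaluated in Appendix \ref{app:beta}.

\subsection*{Conventions}
\begin{itemize}
\item Increments are written as $X_{s,t}:=X_t-X_s$.
\item The relation $A\lesssim B$ means that $A\leq CB$ with a finite constant $C$ that depends neither on $n$ nor on the intervals or indices under consideration.
\item The unlabelled symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,T]^m)$, which is $\R$ for $m=0$.
\item The total variation measure of a signed measure $\nu$ is $|\nu|$.
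\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

Fix $T\in(0,\infty)$ and a Wiener process $W$ on $[0,T]$. Let $I_m$ be its multiple Wiener--It\^o integral of order $m$, with $I_0$ the identity on $\R$. The map $I_m$ is linear and
\begin{equation}
\label{eq:iso}
\|I_m(h)\|_{L^2(\Omega)}\leq\sqrt{m!}\,\|h\|,\qquad h\in L^2([0,T]^m).
\end{equation}
For symmetric $F\in L^2([0,T]^q)$, the product formula reads
\begin{equation}
\label{eq:product}
I_q(F)^2=\sum_{r=0}^q(q-r)!\binom qr^2I_{2r}(F\otimes_{q-r}F),
\end{equation}
where $(F\otimes_{q-r}F)(x,y):=\int_{[0,T]^{q-r}}F(x,z)F(y,z)\,\d z$ for $x,y\in[0,T]^r$; see \cite[Section 1.1.2]{Nua06}. After the main theorem is proved, we also use the \emph{equivalence of moments}: on the sum of finitely many Wiener chaoses, all $L^p(\Omega)$-norms with $1\leq p<\infty$ are equivalent; see \cite[Chapter 5]{Jan97}.

\subsection{Hermite processes}
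For $H\in(1/2,1)$ and $q\in\N$, set
\[
H':=1+\frac{H-1}{q},\qquad\beta:=2-2H'=\frac{2(1-H)}{q}.
\]
Then $q\beta=2-2H<1$, and $\beta<1/2$ holds exactly when $q\geq2$ or $H>3/4$. For $u\in(0,T]$, let
\[
k_u(x):=\mathrm B\left(\tfrac{1-\beta}{2},\beta\right)^{-\frac12}\left(\frac ux\right)^{\frac{1-\beta}{2}}(u-x)^{-\frac{1+\beta}{2}},\qquad 0<x<u,
\]
and $k_u(x):=0$ otherwise. We only use that these functions are non-negative and satisfy
\begin{equation}
\label{eq:beta}
\int_0^Tk_u(x)k_v(x)\,\d x=|u-v|^{-\beta};
\end{equation}
see Lemma \ref{lem:beta}. The HP of order $q$ with Hurst parameter $H$ is
\[
Z_t^{H,q}:=a_{H,q}\,I_q\left(\int_0^tk_u^{\otimes q}\,\d u\right),\qquad a_{H,q}:=\left(\frac{H(2H-1)}{q!}\right)^{\frac12}.
\]
This is the representation used in \cite{ChrTudVie11, CouKri25}. If $\beta<1/2$, the pairs $(H,q)$ and $(2H'-1,2)$ have the same value of $\beta$. The Rosenblatt process $Z^{2H'-1,2}$ is therefore built from the same functions $k_u$ as $Z^{H,q}$.

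\subsection{Wiener integrals}
Let $f\in L^2(0,T)$ and let $J\subseteq[0,T]$ be an interval. By \eqref{eq:beta} and $2|f_uf_v|\leq f_u^2+f_v^2$,
\begin{equation}
\label{eq:L2bound}
\left\|\int_J|f_u|k_u^{\otimes q}\,\d u\right\|^2=\int_J\int_J|f_uf_v||u-v|^{2H-2}\,\d u\,\d v\leq\frac{2|J|^{2H-1}}{2H-1}\int_Jf_u^2\,\d u.
\end{equation}
Hence the Wiener integral, which is the continuous extension of the elementary integral of step functions, is given by
\begin{equation}
\label{eq:wiener}
\int_Jf_u\,\d Z_u^{H,q}=a_{H,q}\,I_q\left(\int_Jf_uk_u^{\otimes q}\,\d u\right).
\end{equation}

\section{Quadratic variation of the Wiener integral}
\label{sec:qv}

For $n\in\N$, write $\delta=\delta_n:=T/n$ and $t_i:=i\delta$. For a process $U$ and $0\leq s\leq t\leq T$, let
\[
V^2_{n,[s,t]}(U):=\sum_{i:\,t_i\in[s,t)}U_{t_i,t_{i+1}}^2.
\]
Given $f\in L^2(0,T)$, we set $X_t:=\int_0^tf_s\,\d Z_s^{H,q}$ and
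\[
\mathcal V_n(f):=\delta^{1-2H}V^2_{n,[0,T]}(X)-\int_0^Tf_s^2\,\d s.
\]

\subsection{Asymptotic distribution and speed of convergence}
We call $f$ \emph{piecewise $\alpha$-H\"older continuous} if it is $\alpha$-H\"older continuous on each open interval of some finite partition of $[0,T]$. The following is \cite[Theorem 3.2]{CouKri25}, with a rate added.

\begin{theorem}
\label{thm:main}
Let $q\geq2$, or let $q=1$ and $H>3/4$. If $f:[0,T]\to\R$ is bounded and piecewise $\alpha$-H\"older continuous with $\alpha>\beta=2-2H'$, then
\begin{equation}
\label{eq:main}
\delta_n^{2H'-2}\,\mathcal V_n(f)\quad\xrightarrow[n\to\infty]{L^2(\Omega)}\quad d_{H',q}\int_0^Tf_s^2\,\d Z_s^{2H'-1,2},
\end{equation}
where
\[
d_{H',q}:=\frac{2^{\frac12}\,qH(2H-1)}{[(4H'-3)(2H'-1)]^{\frac12}\,[(2H'-2)(q-1)+1]\,[(H'-1)(q-1)+1]}.
\]
Moreover, the $L^2(\Omega)$-distance between the two sides of \eqref{eq:main} is $O(n^{\beta-\alpha}+\rho_n)$, where
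\[
\rho_n:=\begin{cases}n^{-\beta},&\beta<1/4,\\ n^{-1/4}\sqrt{\log n},&\beta=1/4,\\ n^{\beta-1/2},&\beta>1/4.\end{cases}
\]
\end{theorem}

\begin{proof}
Both sides are quadratic in $f$, so we assume that $|f|\leq1$. Let $Q:=(0,1)^2$ and, for $i\in\{0,\ldots,n-1\}$, put
\[
\varphi_i(u,v):=f_{\delta(i+u)}f_{\delta(i+v)},\quad(u,v)\in Q,\qquad\quad\omega_i:=\sup_{s,t\in(t_i,t_{i+1})}|f_s-f_t|.
\]
The rescaled functions $e_u:=\delta^{\beta/2}k_{\delta u}$, $u\in(0,n)$, again satisfy \eqref{eq:beta}. For an integer $r\geq0$, let $\mathcal M_r$ be the set of finite signed measures $\nu$ on $Q$ with
\[
\mathcal E_r(\nu):=\int_Q\int_Q\big(|u-u'||v-v'|\big)^{-r\beta}\,|\nu|(\d u,\d v)\,|\nu|(\d u',\d v')<\infty.
\]
For such $\nu$, define
\[
h_i^r(\nu):=\int_Q\varphi_i(u,v)\,e_{i+u}^{\otimes r}\otimes e_{i+v}^{\otimes r}\,\nu(\d u,\d v).
\]
By Tonelli's theorem and \eqref{eq:beta}, $\mathcal E_r(\nu)$ is the squared norm of $\int_Qe_{i+u}^{\otimes r}\otimes e_{i+v}^{\otimes r}\,\d|\nu|$. Hence $\mathcal M_r$ is a vector space, $\|h_i^r(\nu)\|^2\leq\mathcal E_r(\nu)$, and the uses of Fubini's theorem below are justified.

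The proof rests on an identity and an estimate. Both hold for all $H\in(1/2,1)$, all $q\in\N$, and all Borel functions $f$ with $|f|\leq1$.

\begin{enumerate}[label=\textit{Claim \arabic*}, leftmargin=*]
\item\label{cl:identity} For $r\in\{0,\ldots,q\}$, the measure
\[
\mu_r(\d u,\d v):=\frac{H(2H-1)}{r!}\binom qr|u-v|^{-(q-r)\beta}\,\d u\,\d v
\]
belongs to $\mathcal M_r$, and
\[
\delta^{-2H}X_{t_i,t_{i+1}}^2=\sum_{r=0}^qI_{2r}\big(h_i^r(\mu_r)\big).
\]
\item\label{cl:estimate} Let $\nu\in\mathcal M_r$ and let $A$ consist of $D$ consecutive indices. With constants that depend only on $\mathcal E_r(\nu)$, we have
\begin{align}
\Big\|\sum_{i\in A}h_i^r(\nu)\Big\|&\lesssim\Big(D\sum_{\ell=1}^D\ell^{-2r\beta}\Big)^{\frac12},\label{eq:general}\\
\Big\|\sum_{i\in A}h_i^r(\nu)\Big\|&\lesssim D^{\frac12}+\sum_{i\in A}\omega_i\qquad\text{if }\nu(Q)=0.\label{eq:zero}
\end{align}
\end{enumerate}

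We first deduce the theorem. Let $\lambda$ be the image of the Lebesgue measure on $(0,1)$ under $u\mapsto(u,u)$. It lies in $\mathcal M_0$ and, since $2\beta<1$, in $\mathcal M_1$. With $b:=a_{2H'-1,2}$, the substitution $s=\delta(i+u)$ and \eqref{eq:wiener} give
\begin{equation}
\label{eq:diagonal}
\int_{t_i}^{t_{i+1}}f_s^2\,\d s=\delta\,h_i^0(\lambda),\qquad\int_{t_i}^{t_{i+1}}f_s^2\,\d Z_s^{2H'-1,2}=b\,\delta^{1-\beta}I_2\big(h_i^1(\lambda)\big).
\end{equation}
As $\int_Q|u-v|^{-\theta}\,\d u\,\d v=[(1-\theta)(1-\theta/2)]^{-1}$ for $\theta<1$, we have
\[
\mu_0(Q)=1,\qquad\mu_1(Q)=\frac{qH(2H-1)}{[1-(q-1)\beta][1-(q-1)\beta/2]}=b\,d_{H',q}.
\]
Thus the measures
\[
\nu_0:=\mu_0-\lambda,\qquad\nu_1:=\mu_1-b\,d_{H',q}\,\lambda
\]
have total mass zero. Put $\nu_r:=\mu_r$ for $2\leq r\leq q$. By \ref{cl:identity} and \eqref{eq:diagonal},
\begin{equation}
\label{eq:error}
\delta^{-\beta}\mathcal V_n(f)-d_{H',q}\int_0^Tf_s^2\,\d Z_s^{2H'-1,2}=\delta^{1-\beta}\sum_{r=0}^qI_{2r}\Big(\sum_{i=0}^{n-1}h_i^r(\nu_r)\Big).
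\end{equation}
Apply \eqref{eq:iso}, followed by \eqref{eq:zero} for $r\leq1$ and by \eqref{eq:general} for $r\geq2$. This bounds the $L^2(\Omega)$-norm of \eqref{eq:error} by a constant multiple of
\[
n^{\beta-1}\sum_{i=0}^{n-1}\omega_i+n^{\beta-\frac12}\Big(\sum_{\ell=1}^n\ell^{-4\beta}\Big)^{\frac12}.
\]
The second term is $O(\rho_n)$. In the first, $\omega_i\lesssim n^{-\alpha}$ unless $(t_i,t_{i+1})$ contains one of the finitely many break points of $f$, and then $\omega_i\leq2$. So the first term is $O(n^{\beta-\alpha}+n^{\beta-1})$. This gives the stated rate, which tends to zero because $\alpha>\beta$ and $0<\beta<1/2$. It remains to prove the two claims.

\medskip
\textit{Proof of \ref{cl:identity}.} Up to a constant, $\mathcal E_r(\mu_r)$ is the integral of $x^{q-r}y^r$ over $Q\times Q$, where $x=(|u-v||u'-v'|)^{-\beta}$ and $y=(|u-u'||v-v'|)^{-\beta}$. It is finite because $x^{q-r}y^r\leq x^q+y^q$ and $q\beta<1$.

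Since $1-q\beta/2=H$, formula \eqref{eq:wiener} gives $X_{t_i,t_{i+1}}=a_{H,q}\delta^HI_q(F)$ with $F:=\int_0^1f_{\delta(i+u)}e_{i+u}^{\otimes q}\,\d u$. By \eqref{eq:beta},
\[
F\otimes_{q-r}F=\int_Q\varphi_i(u,v)\,e_{i+u}^{\otimes r}\otimes e_{i+v}^{\otimes r}\,|u-v|^{-(q-r)\beta}\,\d u\,\d v.
\]
The claim is now \eqref{eq:product}, because $a_{H,q}^2(q-r)!\binom qr^2=\frac{H(2H-1)}{r!}\binom qr$.

\medskip
\textit{Proof of \ref{cl:estimate}.} Write $h_i:=h_i^r(\nu)$ and $m_i:=\int_Q\varphi_i\,\d\nu$. There are at most $3D$ pairs $(i,j)\in A^2$ with $|i-j|\leq1$, and each satisfies $\langle h_i,h_j\rangle\leq\mathcal E_r(\nu)$ by the Cauchy--Schwarz inequality. Let $\ell:=|i-j|\geq2$. By \eqref{eq:beta},
\[
\langle h_i,h_j\rangle=\int_Q\int_Q\frac{\varphi_i(u,v)\,\varphi_j(u',v')}{|i-j+u-u'|^{r\beta}\,|i-j+v-v'|^{r\beta}}\,\nu(\d u,\d v)\,\nu(\d u',\d v').
\]
Both distances in the denominator lie between $\ell-1$ and $\ell+1$. Replacing them by $\ell+1$, we get
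\[
\big|\langle h_i,h_j\rangle-m_im_j(\ell+1)^{-2r\beta}\big|\leq|\nu|(Q)^2\big[(\ell-1)^{-2r\beta}-(\ell+1)^{-2r\beta}\big].
\]
The brackets telescope, and their sum over $\ell\geq2$ is at most $2$. Each $\ell$ comes from at most $2D$ pairs, and $|\nu|(Q)^2\leq\mathcal E_r(\nu)$. Therefore
\[
\Big\|\sum_{i\in A}h_i\Big\|^2\leq\sum_{i,j\in A}\frac{|m_im_j|}{(1+|i-j|)^{2r\beta}}+7D\,\mathcal E_r(\nu).
\]
The bound $|m_i|\leq|\nu|(Q)$ yields \eqref{eq:general}. If $\nu(Q)=0$, then $m_i=\int_Q(\varphi_i-\varphi_i(\frac12,\frac12))\,\d\nu$. Hence $|m_i|\leq2\omega_i|\nu|(Q)$, which yields \eqref{eq:zero}.
\end{proof}

\begin{remark}
The regularity of $f$ enters only through $\sum_i\omega_i$. Thus \eqref{eq:main} holds for every bounded Borel function with $\sum_i\omega_i=o(n^{1-\beta})$, and in particular for every function of bounded variation.
\end{remark}

The polynomial rate strengthens the mode of convergence.

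\begin{corollary}
\label{cor:as}
In Theorem \ref{thm:main}, convergence \eqref{eq:main} also holds almost surely and in $L^p(\Omega)$ for all $p\in[1,\infty)$.
\end{corollary}

\begin{proof}
By the equivalence of moments, the $p$\textsuperscript{th} absolute moment of \eqref{eq:error} is $O(n^{-\varepsilon p})$ for some $\varepsilon>0$ that does not depend on $p$. For $p>1/\varepsilon$ these moments are summable, so \eqref{eq:error} tends to zero almost surely.
\end{proof}

\subsection{Convergence of quadratic variation on blocks}
The two claims also give \cite[Theorem 3.1]{CouKri25}, whose original proof uses the mixing property of HPs and the mean ergodic theorem.

\begin{theorem}
\label{thm:lln}
Let $H\in(1/2,1)$, $q\in\N$, and $f\in L^2(0,T)$. Let $K_n$ be a divisor of $n$ such that $D_n:=n/K_n\to\infty$, and put $T_j:=jT/K_n$. Then, for all $p\in[1,\infty)$,
\[
S_n(f):=\sum_{j=0}^{K_n-1}\left|\delta^{1-2H}V^2_{n,[T_j,T_{j+1}]}(X)-\int_{T_j}^{T_{j+1}}f_s^2\,\d s\right|\quad\xrightarrow[n\to\infty]{L^p(\Omega)}\quad0.
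\]
\end{theorem}

\begin{proof}
\textit{Step 1.} Let $f$ be continuous. We may assume that $|f|\leq1$. Put $A_j:=\{i:t_i\in[T_j,T_{j+1})\}$. By \ref{cl:identity}, the $j$\textsuperscript{th} summand is
\[
\delta\,\Big|\sum_{i\in A_j}h_i^0(\mu_0-\lambda)+\sum_{r=1}^qI_{2r}\Big(\sum_{i\in A_j}h_i^r(\mu_r)\Big)\Big|.
\]
We bound its $L^p(\Omega)$-norm by the equivalence of moments, \eqref{eq:iso}, and \ref{cl:estimate}. Summing over $j$ and using $\delta K_nD_n=T$, we obtain
\[
\|S_n(f)\|_{L^p(\Omega)}\lesssim\max_i\omega_i+\Big(\frac1{D_n}\sum_{\ell=1}^{D_n}\ell^{-2\beta}\Big)^{\frac12}\xrightarrow[n\to\infty]{}0.
\]

\textit{Step 2.} We conclude by density, as in \cite{CouKri25, GueNua05}. For $f,g\in L^2(0,T)$, H\"older's inequality bounds $\|S_n(f)-S_n(g)\|_{L^p(\Omega)}$ by
\[
\delta^{1-2H}\sum_{i=0}^{n-1}\Big\|\int_{t_i}^{t_{i+1}}(f-g)\,\d Z^{H,q}\Big\|_{L^{2p}(\Omega)}\Big\|\int_{t_i}^{t_{i+1}}(f+g)\,\d Z^{H,q}\Big\|_{L^{2p}(\Omega)}+\int_0^T|f_s^2-g_s^2|\,\d s.
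\]
By the equivalence of moments, \eqref{eq:L2bound}, and the Cauchy--Schwarz inequality, this is at most
\[
C\|f-g\|_{L^2(0,T)}\|f+g\|_{L^2(0,T)},
\]
where $C$ does not depend on $n$, $f$, or $g$. Now take $g$ continuous, let $n\to\infty$, and then let $g\to f$ in $L^2(0,T)$.
\end{proof}

\section{Estimation for SDEs with additive Hermite noise}
\label{sec:sde}

The arguments of this section are those of \cite[Sections 4 and 5]{CouKri25}. We repeat them because Corollary \ref{cor:as} turns the non-central limits, obtained there in probability, into almost sure limits. For the scaled Rosenblatt process, the almost sure result goes back to \cite{CouKriMas25}; see \cite[Remark 4.3]{CouKri25}.

Let $f$ be bounded and Borel, let $g:\R\to\R$ be locally Lipschitz, and let $Y$ be a process with continuous paths that solves
\[
Y_t=Y_0+\int_0^tg(Y_s)\,\d s+\int_0^tf_s\,\d Z_s^{H,q},\qquad t\in[0,T].
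\]

\begin{corollary}
\label{cor:sde}
The sum in Theorem \ref{thm:lln}, with $Y$ in place of $X$, tends to zero in probability. If $q\geq2$ and $f$ is as in Theorem \ref{thm:main}, then also
\[
\delta_n^{-\beta}\left(\delta_n^{1-2H}V^2_{n,[0,T]}(Y)-\int_0^Tf_s^2\,\d s\right)\quad\xrightarrow[n\to\infty]{a.s.}\quad d_{H',q}\int_0^Tf_s^2\,\d Z_s^{2H'-1,2}.
\]
\end{corollary}

\begin{proof}
Fix $\gamma$ with $\max\{1/2,2H-1\}<\gamma<H$. By \eqref{eq:L2bound} and the equivalence of moments, $\|X_{s,t}\|_{L^p(\Omega)}\lesssim|t-s|^H$ for every $p$. By Kolmogorov's criterion, the paths of $X$ are almost surely $\gamma$-H\"older continuous, and then so are those of $Y$ and $g(Y)$. For such a path, the mean value theorem gives points $s_i\in[t_i,t_{i+1}]$ with
\[
Y_{t_i,t_{i+1}}^2-X_{t_i,t_{i+1}}^2=\delta^2g(Y_{s_i})^2+2\delta\,g(Y_{s_i})X_{t_i,t_{i+1}}.
\]
The absolute values of these differences sum to $O(\delta^\gamma)=o(\delta^{2H-1})$, so the first assertion follows from Theorem \ref{thm:lln}.

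By Young's theorem \cite{You36}, the Riemann--Stieltjes sums of one $\gamma$-H\"older function against another converge when $\gamma>1/2$. Hence the differences themselves sum to $O(\delta)$. For $q\geq2$, this is $o(\delta^{2H-1+\beta})$ because $2H-1+\beta=1-(q-1)\beta$. The second assertion now follows from Corollary \ref{cor:as}.
\end{proof}

We finish with the estimator of the Hurst parameter studied in \cite{CouKri25}, namely
\[
\widehat H_n(U):=\frac12-\frac{\log V^2_{n,[0,T]}(U)-\log V^2_{n/2,[0,T]}(U)}{2\log2},\qquad n\in2\N.
\]

\begin{corollary}
Let the assumptions of Theorem \ref{thm:main} hold and let $\sigma^2:=\int_0^Tf_s^2\,\d s>0$. Let $U=X$, or let $q\geq2$ and $U=Y$. Then, along even $n$,
\[
\delta_n^{-\beta}\big(\widehat H_n(U)-H\big)\quad\xrightarrow[n\to\infty]{a.s.}\quad\frac{(2^\beta-1)\,d_{H',q}}{2\sigma^2\log2}\int_0^Tf_s^2\,\d Z_s^{2H'-1,2}.
\]
\end{corollary}

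\begin{proof}
Let $G$ be the limit in \eqref{eq:main}. By Corollary \ref{cor:as} or Corollary \ref{cor:sde}, almost surely,
\[
\log V^2_{n,[0,T]}(U)=(2H-1)\log\delta_n+\log\sigma^2+\delta_n^\beta\big(G/\sigma^2+o(1)\big).
\]
Subtract this from the same expansion at $n/2$, where $\delta_{n/2}=2\delta_n$.
\end{proof}

\appendix

\section{An auxiliary lemma}
\label{app:beta}

For completeness, we verify the classical identity on which the construction of HPs is based.

\begin{lemma}
\label{lem:beta}
Equality \eqref{eq:beta} holds for all $u,v\in(0,T]$, both sides being infinite if $u=v$.
\end{lemma}

\begin{proof}
If $u=v$, the integrand has the non-integrable singularity $(u-x)^{-1-\beta}$. Let $u<v$ and $\eta:=(1-\beta)/2$. The substitution
\[
z=\frac{v(u-x)}{u(v-x)},\qquad1-z=\frac{x(v-u)}{u(v-x)},\qquad\d z=-\frac{v(v-u)}{u(v-x)^2}\,\d x
\]
gives
\[
(uv)^\eta\int_0^ux^{-2\eta}(u-x)^{\eta-1}(v-x)^{\eta-1}\,\d x=(v-u)^{2\eta-1}\int_0^1z^{\eta-1}(1-z)^{-2\eta}\,\d z.
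\]
The right-hand side equals $\mathrm B(\eta,\beta)(v-u)^{-\beta}$.
\end{proof}

\end{document}
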